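\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\hel}{\mathsf h}
\newcommand{\dec}{\mathrm{dec}}
\title{Interactive Decision Making over a Bit-Constrained Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An agent observes the outcomes of a server's decisions and reports back over a channel that carries $B$ bits per round, where $B$ may be far below one. Regret guarantees in this setting are known for particular parametric models. We give one protocol for general model classes with arbitrary observations, including episodic reinforcement learning. Up to a universal constant, it attains the Decision-Estimation Coefficient regret bound of an unconstrained learner plus $m/B$, where $m$ is the log-cardinality of the class or of a cover. The channel thus costs no more than the time needed to name one model once. Neither term can be improved in general. We then determine the minimax regret of $K$-armed bandits up to constants, for every horizon $T$ and every capacity. For $K/T\le B\le1$ it is $\Theta(\sqrt{KT}+KB^{-2/3}+(\log K)/B)$. The middle term shows that learning over a channel can cost polynomially more than learning the best action and transmitting it.
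\end{abstract}

\section{Introduction}
In many learning systems, the device that collects the data is not the one that takes the decisions. Mitra, Hassani and Pappas \cite{mhp} modeled this by an agent connected to a server through a finite-capacity uplink. They showed that $O(d)$ bits per round preserve the $\tilde O(d\sqrt T)$ regret of linear bandits, and that one bit per round suffices for multi-armed bandits. They asked what regret is possible under a given communication budget, and whether such a theory reaches Markov decision processes (MDPs).

Their encoder and its successors quantize a scalar reward or a finite-dimensional vector. In a general decision problem, the observation may be an entire trajectory, and the unknown model need not have coordinates. This leads to the following question.

\medskip
\textit{How much regret does a channel of capacity $B$ add to an arbitrary interactive decision problem?}
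\medskip

$\bullet$ \textbf{Algorithmic Contributions.} We develop Information-Constrained Estimation-to-Decisions (\texttt{IC-E2D}). Like the scheme in \cite{mhp}, it encodes the difference between the agent's estimate and the server's estimate. Here that difference is taken between square-root densities, and each message is one bit about a random projection of it. The server decodes with multiplicative weights and predicts with geometric medians. It thereby follows the agent's forecasts in Hellinger distance, at a cost that does not depend on the dimension of the observations.

$\bullet$ \textbf{Theoretical Contributions.} Without a channel, the standard general regret bound is $T\dec_\gamma+\gamma m$, where $\dec_\gamma$ is the Decision-Estimation Coefficient (DEC) \cite{fkqr} and $m$ is the log-cardinality of the model class. Our main result (Theorem \ref{thm:main}) is that, for every $B>0$ and for adversarially changing action sets, \texttt{IC-E2D} has regret at most
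\[
T\dec_\gamma+O(\gamma m+m/B).
\]
For linear mixture MDPs with episodes of length $H$, this gives $\tilde O(dH\sqrt T+d/B)$ (Theorem \ref{thm:mdp}). It also gives a statement that does not mention the DEC. Any problem with unconstrained regret $\rho\sqrt T$ has regret $\tilde O(\rho\sqrt{mT})+O(m/B)$ over the channel. We prove that both terms are necessary, and that the factor $\sqrt m$ remains necessary even with $e^{m/2}$ bits in total (Theorem \ref{thm:box}).

Finally, one might hope to pay only for naming the optimal action, rather than the model. We refute this by finding the full regret--capacity trade-off for $K$-armed bandits, up to universal constants (Theorem \ref{thm:mab}).

\textbf{Further Related Work.} Hanna, Yang and Fragouli \cite{hyf} run bandit algorithms on rewards quantized to a few bits each. Salgia and Zhao \cite{sz} use $O(d\log T)$ bits in total for linear bandits on the unit ball. Han, Kostina and Hassibi \cite{hkh} prove a similar result for linear-quadratic control, and Maity and Mitra \cite{mm} treat policy evaluation. Chen and Rakhlin \cite{cr} develop DECs for local privacy and statistical queries, which constrain each measurement separately.

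Closest to our work, Lau, McMorrow, Jamieson and Scarlett \cite{lmjs} study linear bandits with a fixed action set and one bit per batch, for an agent that has no memory across batches. In our notation, they obtain regret $\tilde O(d\sqrt T+d/B)$, which is near-optimal for exponentially large action sets. They leave a gap for smaller sets, to which we return in Section \ref{sec:mab}. To our knowledge, no earlier regret--capacity bound covers general model classes.

Our decision rule comes from \cite{fkqr}. The decoder is in the spirit of Horstein's feedback scheme \cite{hor} and the halving algorithm \cite{lit}. Signs of Gaussian projections are standard in one-bit compressed sensing \cite{pv}. Other borrowed tools are credited where they appear.

\textbf{Notation.} We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $[n]=\{1,\dots,n\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. Distributions are identified with their densities with respect to a fixed measure whose $L^2$ space is separable. The Hellinger distance is $\hel(P,Q)=\|\sqrt P-\sqrt Q\|$, so that $\mathrm{TV}\le\hel$ and $\hel^2\le\mathrm{KL}$.

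\section{Model and Problem Formulation}
A model $M$ assigns to each action $a$ in a countable set an observation law $M(a)$ and a mean reward $f_M(a)\in[0,1]$. The true model $M_*$ lies in a known class $\cM$. In round $t$, an adversary who knows the past picks a finite action set $A_t$ from a known family. The server plays $a_t\in A_t$, and only the agent sees the observation $y_t\sim M_*(a_t)$. With $\Delta_M(A,a)=\max_{a'\in A}f_M(a')-f_M(a)$, the regret of a protocol is
\[
R_T=\sup\ \E\sum_{t=1}^T\Delta_{M_*}(A_t,a_t),
\]
where the supremum is over $M_*\in\cM$ and the adversary. Contexts are included by making them part of the action.

\textbf{Communication constraints.} At the end of round $t$, the agent sends $\lfloor Bt\rfloor-\lfloor B(t-1)\rfloor$ bits. For integer $B$ this is the channel of \cite{mhp}. The schedule is fixed, so timing conveys nothing. The downlink is unconstrained: the agent sees the server's actions and random draws. Our lower bounds allow arbitrary encoders with unlimited memory.

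\textbf{Challenges.} The server must explore using an estimate that is revised throughout the run. Sending a new model index at each revision costs $m$ bits each time. Sending only the change is not straightforward either, since one observation can rule out an arbitrary subset of the models, and describing that subset may take exponentially many bits. Moreover, $1/B$ rounds pass between consecutive bits, so one bit must account for errors of unknown sizes at many different actions.

We measure the size of the class as follows.

\begin{assumption}\label{ass}
There are a finite set $\cF$ of models and $\varepsilon\ge0$ such that every $M\in\cM$ has some $M^\circ\in\cF$ with $\sup_a\mathrm{KL}(M(a)\|M^\circ(a))\le\varepsilon$. We set $m=\log|\cF|+T\varepsilon$.
\end{assumption}
For a finite class, take $\cF=\cM$ and $m=\log|\cM|$.

\section{Information-Constrained Estimation-to-Decisions}
For an action set $A$, a map $z:A\to L^2$ and $\gamma>0$, define
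\begin{equation}\label{eq:V}
V_\gamma(A,z)=\min_p\ \sup_{M\in\cM}\ \E_{a\sim p}\Big[\Delta_M(A,a)-\gamma\big\|\sqrt{M(a)}-z(a)\big\|^2\Big],
\end{equation}
where $p$ ranges over distributions on $A$.

\begin{definition}(\textbf{DEC} \cite{fkqr})
$\dec_\gamma$ is the supremum of $V_\gamma(A,\sqrt{\bar M})$ over all admissible $A$ and all finite mixtures $\bar M$ of models in $\cM$.
\end{definition}
Taking $\bar M\in\cM$ shows that $\dec_\gamma\ge0$.

Split time into blocks $I_1,I_2,\dots$, ending a block in every round in which a bit can be sent, and also at $T$. Each block has at most $\lceil1/B\rceil$ rounds. The protocol uses one bit per block. The last block's bit is defined for the analysis but never needed.

$\bullet$ \textbf{Encoding at the Agent.} The agent starts from the uniform prior on $\cF$. Before observing $y_t$, it forms the Bayes predictive density $\hat P_t$ for the action $a_t$. The server has its own prediction $c_k(a_t)\in L^2$, which the agent can reproduce. The innovation in round $t$ is $e_t=\sqrt{\hat P_t}-c_k(a_t)$. The agent stacks the innovations of a block into one vector, and uses its bit to indicate on which side of a random hyperplane this vector lies. Small innovations are reported only with small probability.

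The hyperplane is given by a standard Gaussian functional $G(x)=\sum_j\xi_j\langle x,b_j\rangle$, where $(b_j)$ is an orthonormal basis and the $\xi_j$ are i.i.d.\ $N(0,1)$. For finite observation spaces, this is the inner product with a standard Gaussian vector.

$\bullet$ \textbf{Decoding and Decision-Making at the Server.} The server keeps weights $w_k$ on $\cF$ and predicts with a geometric median,
\begin{equation}\label{eq:med}
c_k(a)\in\arg\min_{z\in L^2}\sum_{M\in\cF}w_k(M)\big\|\sqrt{M(a)}-z\big\|.
\end{equation}
Projecting onto the convex hull of the points $\sqrt{M(a)}$ does not increase this objective. We therefore choose a minimizer in that hull, by a fixed rule, and $\|c_k(a)\|\le1$. When the server receives a one, it favors the models on the indicated side of the hyperplane.

\begin{algorithm}[ht]
\caption{\texttt{IC-E2D}}
\begin{algorithmic}[1]
\Statex \textbf{Input Parameters:} $\gamma>0$; $\eta=1/50$; $w_1$ uniform on $\cF$.
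\For{$k=1,2,\dots$}
\State For each $t\in I_k$, the server draws $a_t$ from a distribution attaining $V_{2\gamma}(A_t,c_k)$.
\State The agent forms $e^k=(e_t)_{t\in I_k}$ and $q_k=1\wedge\|e^k\|^2$.
\State The server draws a fresh standard Gaussian functional $G_k$ on $(L^2)^{I_k}$.
\State With probability $q_k$, the agent sends $\sigma_k=\mathbf 1\{G_k(e^k)>0\}$. Otherwise it sends $\sigma_k=0$.
\State Both form $x^k_M=(\sqrt{M(a_t)}-c_k(a_t))_{t\in I_k}$ and $u^k_M=x^k_M/\|x^k_M\|$, with $0/0=0$.
\State Both set $w_{k+1}(M)\propto w_k(M)\exp\big(\eta\,\sigma_k\,G_k(u^k_M)\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}(\textbf{Why Medians})
One bit cannot tell the server how large its error is, so the update uses unit vectors. It would make no progress if all these vectors pointed the same way. The geometric median rules this out, even though it is computed separately for each action.
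\end{remark}

\section{Analysis of the \texttt{IC-E2D} Algorithm}

\begin{theorem}\label{thm:main}(\textbf{Regret of \texttt{IC-E2D}})
There is a universal constant $C$ such that, under Assumption \ref{ass}, for all $B>0$ and $\gamma>0$, \texttt{IC-E2D} satisfies
\[
R_T\le T\dec_\gamma+C\Big(\gamma+\frac1B\Big)m.
\]
\end{theorem}

\textbf{Discussion.} A capacity of $1/\gamma$ recovers the unconstrained bound of \cite{fkqr} up to a constant. In particular, if $\dec_\gamma\le D/\gamma$ for all $\gamma$, then $R_T\lesssim\sqrt{DmT}+m/B$, and a rate of $\sqrt{m/(DT)}$ bits per round is enough. Every bound on the DEC thus becomes a guarantee over the channel. As required in \cite{mhp}, the messages depend on the data only through the agent's estimates. The result is information-theoretic, since the protocol enumerates $\cF$.

\textbf{Outline of the proof.} There are three steps, carried out in Appendix \ref{app:main}.

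$\bullet$ \textbf{Step 1.} We show that the update directions cannot all agree.

\begin{lemma}\label{lem:spread}(\textbf{Spread of the Directions})
In every block, $\big\|\sum_Mw_k(M)u^k_M\big\|\le3/4$.
\end{lemma}

$\bullet$ \textbf{Step 2.} Suppose that a model is much closer to the agent's forecasts than the server's predictions are. Its direction is then nearly that of the innovation, so by Step 1 its expected log-weight grows. This yields the key lemma, which holds for any forecasting rule at the agent.

\begin{lemma}\label{lem:track}(\textbf{One-Bit Tracking})
For every $M^\circ\in\cF$,
\[
\E\sum_kq_k\le2000\Big(\log|\cF|+\E\sum_{t=1}^T\hel^2\big(\hat P_t,M^\circ(a_t)\big)\Big).
\]
\end{lemma}

$\bullet$ \textbf{Step 3.} For Bayes forecasts, the right side is $O(m)$. So only $O(m)$ blocks in expectation have an innovation of norm above one, and these give the term $m/B$. The DEC controls the remaining rounds.

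\section{Extension to Reinforcement Learning and to All Learnable Problems}
We first consider linear mixture MDPs \cite{ayoub}. The state and control spaces are finite but arbitrarily large. The transition kernel is $P_\theta(s'|s,u)=\langle\theta,\phi(s,u,s')\rangle$, where $\phi$ is known and $\theta$ lies in a known compact convex set $\Theta\subset\mathbb R^d$ of parameters that give valid kernels. The rewards $r_i(s,u,s')$, $i\in[H]$, are known and nonnegative, and sum to at most one along any sequence of states and controls. A round is one episode. The adversary picks the initial state, the server picks a deterministic policy, and only the agent sees the trajectory.

\begin{theorem}\label{thm:mdp}(\textbf{Linear Mixture MDPs})
For every $B>0$, \texttt{IC-E2D} with suitable $\cF$ and $\gamma$ satisfies
\[
R_T\lesssim dH\sqrt{T\log(2dHT)}+\frac{d\log(2dHT)}{B}.
\]
\end{theorem}
Thus one bit every $\sqrt T$ episodes suffices for regret $\tilde O(dH\sqrt T)$, whatever the number of states. The proof is in Appendix \ref{app:mdp}.

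We next drop all structure and assume only that the problem can be solved without a channel. Call a problem \emph{$\rho$-learnable} if the following hold:
\begin{enumerate}
\item[(a)] The action set is fixed.
\item[(b)] Rewards are observed: $f_M(a)=\E_{y\sim M(a)}r(y)$ for a known function $r$ with values in $[0,1]$.
\item[(c)] For every horizon $n$, some algorithm that sees the observations has regret at most $\rho\sqrt n$.
\end{enumerate}

\begin{theorem}\label{thm:box}(\textbf{Worst-Case Price of the Channel})
Let $K\ge2$ be an integer, $m=\log K$ and $\rho\ge1$.
\begin{enumerate}
\item[(i)] On every $\rho$-learnable problem with at most $K$ models, \texttt{IC-E2D} with suitable $\gamma$ satisfies
\[
R_T\lesssim\rho\sqrt{mT\log(eT)}+m/B.
\]
\item[(ii)] There is a universal constant $C$ with the following property. If $K\ge C$, $C\sqrt m\le\rho\le\sqrt K$ and $BT\le\sqrt K$, then on some $\rho$-learnable problem with $K$ models, every protocol has
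\[
R_T\gtrsim T\wedge\big(\rho\sqrt{mT}+m/B\big).
\]
\end{enumerate}
\end{theorem}

\textbf{Discussion.} In the range of part (ii), the two bounds match up to $\sqrt{\log(eT)}$. One might suspect that the factor $\sqrt m$ comes only from passing through the DEC. Part (ii) shows that no general protocol avoids it, even with exponentially many bits. The proof is in Appendix \ref{app:box}.

\section{Learning and Communication Do Not Separate in the Multi-Armed Bandit Problem}\label{sec:mab}
Consider $K\ge2$ arms with means $\theta_i\in[0,1]$ and independent $1$-subgaussian noise. Let $R^*(K,T,B)$ be the minimax regret over the channel. With infinite capacity, the regret is of order $T\wedge\sqrt{KT}$. If the agent knew $\theta$, it could name the best arm in about $(\log K)/B$ rounds. It is natural to guess that $R^*$ is the sum of these two costs, but there is a third.

\begin{theorem}\label{thm:mab}(\textbf{Regret--Capacity Trade-off})
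Let $\tau=T\wedge(K/B)$ and $\Psi=\big(K\tau^2\log\frac{eK}{B\tau}\big)^{1/3}$. For all $K\ge2$, $T\ge1$ and $B>0$,
\[
R^*(K,T,B)\asymp T\wedge\Big(\sqrt{KT}+\Psi+\frac{\log K}{B}\Big).
\]
\end{theorem}

\textbf{Discussion.} When $BT\ge K$, the new term is $\Psi=KB^{-2/3}$. It arises because the server needs about $K$ bits to learn which arms are not worth exploring. Before these bits arrive, it can spend about $K/\Delta^2$ costly pulls to find a $\Delta$-optimal arm, and then lose $\Delta$ per round while it waits. The sum $K/\Delta^2+\Delta K/B$ is smallest at $\Delta\asymp B^{1/3}$. The theorem has three consequences.
\begin{itemize}
\item At $T=K^3$ and $B=K^{-2}$, the two natural costs add up to $O(K^2\log K)$, whereas $R^*\asymp K^{7/3}$.
\item When $T/K\to\infty$, regret $O(\sqrt{KT})$ is attainable exactly when $B\gtrsim(K/T)^{3/4}+(\log K)/\sqrt{KT}$.
\item Regret $o(T)$ is attainable exactly when $BT\gg\log K$ and $T\gg K\log(e+K/(BT))$.
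\end{itemize}
This answers the budget questions of \cite{mhp} for multi-armed bandits.

The lower bound also applies to the batched model of \cite{lmjs}, with batch length $1/B$, the standard basis as action set, and bounded mean rewards. For $\mathrm{poly}(d)$ actions, that paper proves a lower bound $\tilde\Omega(T\wedge(\sqrt{dT}+1/B))$ and an upper bound with the extra term $d^{3/2}B^{-1/2}$. Theorem \ref{thm:mab} shows that an extra term is unavoidable. Our upper bound uses memory at the agent, which their model excludes.

\textbf{Description of the protocol.} The building block is a knockout tournament, a device that goes back at least to \cite{feige}. Given a set $S$ of arms, $\texttt{Tour}(S,n,g)$ lists each arm once or twice, so that the list length $\ell$ is the least power of two with $\ell\ge|S|$. If $\ell=1$, it returns the only arm. Otherwise $g\in[2,\ell]$ is a power of two, and it proceeds in levels:
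\begin{itemize}
\item At level $0$, the entries form groups of size $g$, and each entry is pulled $n$ times.
\item At level $r\ge1$, the survivors form pairs, and each is pulled $\lceil(3/2)^rn\rceil$ times.
\end{itemize}
After each level, the agent names the entry in each group with the best empirical mean at that level. The last survivor is the winner.

While it waits for a message, the server plays the \emph{incumbent}, which is the most recent winner (initially arm $1$). A safe arm plays a similar role in \cite{lmjs}. Phase I runs tournaments with growing accuracy and shrinking groups. Phase II eliminates arms, with thresholds modeled on those of \cite{ab}. Appendix \ref{app:mab} gives the parameters and the proof.

\section{Conclusion and Future Directions}
A channel of capacity $B$ adds $O(m/B)$ to the DEC regret bound for general model classes, and the resulting trade-off is optimal in the worst case up to a factor $\sqrt{\log T}$. For multi-armed bandits, the exact order contains a separate cost for steering exploration.

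Several questions remain. The DEC bound is not minimax for every class, and we do not know a complexity measure that gives the exact trade-off class by class. It would also be valuable to find computationally efficient decoders, and to treat model-free reinforcement learning, where only the value functions belong to a small class.

\appendix
\section{Supporting Technical Results}
The first two lemmas are standard \cite{fkqr,yb}. Define
\[
D_\gamma=\sup_A\ \sup_\mu\ \min_{a\in A}\ \E\big[\Delta_M(A,a)-\gamma\hel^2(M(a),N(a))\big],
\]
where $\mu$ is a finitely supported distribution on $\cM$, and $M,N\sim\mu$ are independent.

\begin{lemma}\label{lem:ref}(\textbf{Arbitrary Reference Points})
For all $A$ and $z$, we have $V_{2\gamma}(A,z)\le D_\gamma\le\dec_\gamma$. In particular, $\dec_{2\gamma}\le D_\gamma$.
\end{lemma}
\begin{proof}
Since $A$ is finite and the payoffs are bounded, the minimax theorem gives
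\[
V_{2\gamma}(A,z)=\sup_\mu\min_a\E\big[\Delta_M(A,a)-2\gamma\|\sqrt{M(a)}-z(a)\|^2\big].
\]
For i.i.d.\ vectors $X,X'$ and any fixed $z$, we have $\E\|X-X'\|^2\le2\E\|X-z\|^2$. This proves the first inequality. For the second, let $\bar M$ be the $\mu$-mixture. Convexity of $\hel^2$ gives $\E\hel^2(M(a),N(a))\ge\E\hel^2(M(a),\bar M(a))$, so the value at $\mu$ is at most $V_\gamma(A,\sqrt{\bar M})$.
\end{proof}

\begin{lemma}\label{lem:bayes}(\textbf{Forecast Error})
$\E\sum_{t\le T}\hel^2(M_*(a_t),\hat P_t)\le m$.
\end{lemma}
\begin{proof}
Let $M^\circ\in\cF$ approximate $M_*$. The product of the predictive densities is the average likelihood over $\cF$, so $\prod_t\hat P_t(y_t)\ge|\cF|^{-1}\prod_tM^\circ(a_t)(y_t)$. Divide by the likelihood of $M_*$, and take logarithms and expectations. This gives $\E\sum_t\mathrm{KL}(M_*(a_t)\|\hat P_t)\le\log|\cF|+T\varepsilon$.
\end{proof}

For bandits, we write $\Delta_i=\max_j\theta_j-\theta_i$.

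\begin{lemma}\label{lem:tour}(\textbf{Tournaments})
$\texttt{Tour}(S,n,g)$ uses $O(|S|n)$ pulls and $O(|S|(\log g)/g)$ bits. Its winner $\omega$ satisfies $\E[\max_{i\in S}\theta_i-\theta_\omega]\lesssim\sqrt{(\log g)/n}$. If $g=2$, the expected regret of its pulls is $O(n\sum_{i\in S}\Delta_i+|S|\sqrt n)$.
\end{lemma}
\begin{proof}
Level $r$ has at most $\ell2^{-r}$ entries, so the numbers of pulls decay geometrically. The number of bits is at most $(\ell/g)(1+\log_2g)$.

Consider a group of $g'$ entries that are pulled $n'$ times each, with estimation errors $\xi_i$. Its winner is worse than its best entry by at most $\max_i\xi_i-\xi_{\rm best}$, whose expectation is at most $\sqrt{2(\log g')/n'}$. Apply this at each level to the group containing the best survivor, and sum over levels. This gives the bound on the winner.

For $g=2$, apply the same bound to every pair. At each level, the expected average gap of the entries is then at most $(2/\ell)\sum_{i\in S}\Delta_i+O(n^{-1/2})$. Multiplying by the total of $O(\ell n)$ pulls proves the last claim.
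\end{proof}

The next lemma is the usual counting bound; see also \cite{lmjs}.

\begin{lemma}\label{lem:name}(\textbf{Naming an Action})
Suppose that one of $K\ge2$ actions, chosen uniformly, has reward $1$, and the others have reward $0$. Even if the agent knows this action, the expected regret is $\gtrsim T\wedge((\log K)/B)$.
\end{lemma}
\begin{proof}
Given the server's randomness, $a_t$ can take at most $2^{B(t-1)}$ values. As long as $B(t-1)\le\frac12\log_2K$, it is therefore optimal with probability at most $K^{-1/2}$.
\end{proof}

The last lemma combines a per-coordinate information bound with a truncated change of measure. Related arguments appear in \cite{shamir,huang}.

\begin{lemma}\label{lem:coin}(\textbf{Hidden Coin})
Under $\PP_0$, let $K$ coins have independent biases $\theta_i$ with $\PP_0(\theta_i=\frac12)\ge\frac12$. In each round the server requests finitely many tosses, and only the agent sees the outcomes. The server receives at most $b$ bits in total. Let $N_i$ count the tosses of coin $i$. Let $\PP_i$ be the law when $\theta_i$ is replaced by $\frac12+\Delta$, where $0<\Delta\le\frac12$, and put $\delta=\sqrt{2b/K}$. There is a set $S$ of at least $3K/4$ coins such that, for all $i\in S$ and all integers $n\ge1$,
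\begin{align}
\PP_0(\theta_i=0,\ N_i>n)&\ge\PP_0(\theta_i=0)\,\PP_0(N_i>n)-\delta,\label{eq:coin1}\\
\PP_i(N_i\le n)&\ge\tfrac34\PP_0(N_i\le n)-2\delta e^{4n\Delta^2}.\label{eq:coin2}
\end{align}
\end{lemma}
\begin{proof}
Draw in advance a tape of outcomes for each coin, and let $Z_i$ consist of $\theta_i$ and tape $i$. Let $W$ consist of the server's randomness and the received bits. Each $N_i$ is a function of $W$. Under $\PP_0$, the $Z_i$ are independent of one another and of the server's randomness. Hence
\[
\sum_iI(Z_i;W)\le I(Z_1,\dots,Z_K;W)\le b\log2.
\]
Let $S=\{i:I(Z_i;W)\le4b/K\}$, so that $|S|\ge3K/4$. For $i\in S$, Pinsker's inequality shows that the law of $(Z_i,W)$ is within total variation $\delta$ of the product of its marginals. This gives \eqref{eq:coin1}.

The event $E=\{N_i\le n\}$ depends on tape $i$ only through its first $n$ entries, because toss $n+1$ is requested before it is seen. Let $L$ be the likelihood ratio of these entries for bias $\frac12+\Delta$ against bias $\frac12$. Put $\chi=e^{4n\Delta^2}$ and $\pi=\PP_0(\theta_i=\frac12)$. Given $\theta_i=\frac12$, the variable $L$ has mean $1$ and second moment $(1+4\Delta^2)^n\le\chi$. Since $L\wedge\chi\ge L-L^2/(4\chi)$, the function
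\[
\varphi(Z_i)=\mathbf 1\{\theta_i=\tfrac12\}\,(L\wedge\chi)/\chi\in[0,1]
\]
has mean at least $3\pi/(4\chi)$. Therefore
\[
\PP_i(E)=\E_0[L\mathbf 1_E\mid\theta_i=\tfrac12]\ge\frac\chi\pi\E_0[\varphi\mathbf 1_E]\ge\frac\chi\pi\Big(\frac{3\pi}{4\chi}\PP_0(E)-\delta\Big),
\]
which implies \eqref{eq:coin2}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Within a block, we drop the index $k$ and write $\bar u=\sum_Mw(M)u_M$.

\begin{proof}[Proof of Lemma \ref{lem:spread}]
Fix a round $t$ of the block, and let $u_{M,t}$ be the corresponding component of $u_M$. The optimality condition for \eqref{eq:med} gives vectors $d_M$ with $\|d_M\|\le1$ and $\sum_Mw(M)d_M=0$. Whenever $\sqrt{M(a_t)}\ne c(a_t)$, the vector $d_M$ is the unit vector along their difference, and $u_{M,t}$ is a nonnegative multiple of it. Otherwise $u_{M,t}=0$.

Take $v_t\in L^2\setminus\{0\}$, and let $s_M=\langle v_t,d_M\rangle/\|v_t\|\in[-1,1]$. In the first case, the distance from $v_t$ to the ray through $d_M$ gives
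\[
\|v_t-u_{M,t}\|^2\ge\|v_t\|^2\big(1-(s_M\vee0)^2\big)\ge\|v_t\|^2\,\frac{1-s_M}2.
\]
In the second case the left side equals $\|v_t\|^2$, so the same bound holds. Since $\sum_Mw(M)s_M=0$, we obtain $\sum_Mw(M)\|v_t-u_{M,t}\|^2\ge\|v_t\|^2/2$, which also holds for $v_t=0$.

Now let $v=(v_t)_t$ be a unit vector, and sum over the block:
\[
\tfrac12\le\sum_Mw(M)\|v-u_M\|^2\le2-2\langle v,\bar u\rangle.
\]
Thus $\langle v,\bar u\rangle\le3/4$ for every unit vector $v$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:track}]
Fix a block, and condition on everything before $G$ and the agent's coin are drawn. Let $\zeta=(\sqrt{\hat P_t}-\sqrt{M^\circ(a_t)})_{t\in I_k}$, so that $x_{M^\circ}=e-\zeta$. We claim that $\Gamma=\log\big(w_{k+1}(M^\circ)/w_k(M^\circ)\big)$ satisfies
\begin{equation}\label{eq:drift}
\E\Gamma\ge q/2000-\|\zeta\|^2.
\end{equation}
If $e=0$, then $q=\Gamma=0$ and the claim holds. Otherwise put $v=e/\|e\|$. By linearity of $G$,
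\[
\Gamma=\sigma\big(\eta\,G(u_{M^\circ}-\bar u)-\Lambda\big),\qquad\Lambda=\log\sum_Mw(M)e^{\eta G(u_M-\bar u)}.
\]
Jensen's inequality over $M$ gives $\Lambda\ge0$. Jensen's inequality over $G$, together with $\|u_M-\bar u\|\le2$, gives $\E\Lambda\le2\eta^2$. Also, $\E[\mathbf 1\{G(v)>0\}G(x)]=\langle v,x\rangle/\sqrt{2\pi}$ for every $x$. The coin is independent of $G$, so Lemma \ref{lem:spread} yields
\[
\E\Gamma\ge q\Big[\frac{\eta}{\sqrt{2\pi}}\Big(\langle v,u_{M^\circ}\rangle-\frac34\Big)-2\eta^2\Big].
\]
Recall that $\eta=1/50$. There are two cases.
\begin{itemize}
\item If $\|\zeta\|\le\|e\|/4$, the angle between $e$ and $e-\zeta$ is at most $\arcsin(1/4)$. Then $\langle v,u_{M^\circ}\rangle\ge\sqrt{15}/4$, and the bracket exceeds $0.0017-0.0008>1/2000$.
\item If $\|\zeta\|>\|e\|/4$, then $q\le16\|\zeta\|^2$. The bracket is always at least $-0.015>1/2000-1/16$.
\end{itemize}
In both cases \eqref{eq:drift} follows. The log-weight of $M^\circ$ starts at $-\log|\cF|$ and never exceeds $0$. Summing \eqref{eq:drift} over blocks proves the lemma.
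\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $M^\circ\in\cF$ approximate $M_*$. Lemma \ref{lem:bayes} and the triangle inequality give $\E\sum_t\hel^2(\hat P_t,M^\circ(a_t))\le2m+2T\varepsilon$. By Lemma \ref{lem:track},
\begin{equation}\label{eq:q}
\E\sum_kq_k\le8000\,m.
\end{equation}
For $t\in I_k$, let $J_t$ be the indicator of the event $\sum_{s\in I_k,\,s<t}\|e_s\|^2\le1$. It is determined before $a_t$ is drawn.

A round with $J_t=0$ lies in a block with $q_k=1$, and is not the first round of that block. Hence there are at most $(\lceil1/B\rceil-1)\sum_kq_k\le\sum_kq_k/B$ such rounds, and each costs at most $1$.

Next, $\sum_{t\in I_k}J_t\|e_t\|^2\le5q_k$. Indeed, this sum equals $q_k$ if $\|e^k\|\le1$. Otherwise $q_k=1$ and the sum is at most $1+4$, because $\|e_t\|\le2$.

Conditionally on the past and on $A_t$, the decision rule and Lemma \ref{lem:ref} give
\[
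\E\Delta_{M_*}(A_t,a_t)\le\dec_\gamma+2\gamma\E\big\|\sqrt{M_*(a_t)}-c_k(a_t)\big\|^2\le\dec_\gamma+4\gamma\E\big[\|e_t\|^2+\hel^2(M_*(a_t),\hat P_t)\big].
\]
Multiply by $J_t$, sum over $t$, and add the rounds with $J_t=0$. Using \eqref{eq:q} and Lemma \ref{lem:bayes}, we get
\[
R_T\le T\dec_\gamma+4\gamma(40000\,m+m)+8000\,m/B.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:mdp}}\label{app:mdp}
An action is a pair consisting of an initial state and a policy. An action set consists of all pairs with a given initial state.

\textbf{The cover.} By John's theorem, there are a point $\theta_0$ and a centered ellipsoid $\mathcal E$ with $\theta_0+\mathcal E\subseteq\Theta\subseteq\theta_0+d\mathcal E$, working in the affine hull of $\Theta$. Put $\alpha=1/(2HT)$. Take an $\alpha$-net of $\Theta$ in the norm of $\mathcal E$, of size at most $(3d/\alpha)^d$. Let $\cF$ consist of the parameters $(1-\alpha)\vartheta+\alpha\theta_0$ with $\vartheta$ in the net. If $\vartheta$ is within $\alpha$ of $\theta$, then
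\[
\theta^\circ:=(1-\alpha)\vartheta+\alpha\theta_0\in(1-\alpha)\theta+\alpha(\theta_0+\mathcal E)\subseteq(1-\alpha)\theta+\alpha\Theta.
\]
Hence $P_{\theta^\circ}\ge(1-\alpha)P_\theta$ pointwise, and the KL divergence between the trajectory laws is at most $2H\alpha$. So Assumption \ref{ass} holds with $m\le d\log(6dHT)+1$.

\textbf{The DEC.} We use the decoupling argument of \cite{rvr,fkqr}. Fix an initial state and a prior $\mu$. For a model $M$, let $a_M$ be the action given by an optimal policy, and let $v^M_i$ be its value functions, with $v^M_{H+1}=0$. Put $U^M_i(s,u,s')=r_i(s,u,s')+v^M_{i+1}(s')\in[0,1]$. For models $M'$ and $N$, define
\[
X_N(M')=\E_{N(a_{M'})}\sum_{i=1}^H\sum_{s'}\phi(s_i,u_i,s')\,U^{M'}_i(s_i,u_i,s')\in\mathbb R^d.
\]
Then $\langle X_N(M'),\theta_M-\theta_N\rangle$ is the mean, under $N(a_{M'})$, of
\[
Z=\sum_{i=1}^H\Big[\sum_{s'}P_{\theta_M}(s'|s_i,u_i)\,U^{M'}_i(s_i,u_i,s')-U^{M'}_i(s_i,u_i,s_{i+1})\Big].
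\]
We have $|Z|\le H$, and $Z$ has mean zero under $M(a_{M'})$. When $M'=M$, the sum telescopes to $v^M_1(s_1)$ minus the total reward. These two facts give
\[
|\langle X_N(M'),\theta_M-\theta_N\rangle|\le2H\,\hel(M(a_{M'}),N(a_{M'})),\qquad\langle X_N(M),\theta_M-\theta_N\rangle=f_M(a_M)-f_N(a_M).
\]
Draw $M,M',N$ independently from $\mu$. The expected gap of $a_{M'}$ under $M$ equals $\E[f_M(a_M)-f_N(a_M)]$. Given $N$, apply Cauchy--Schwarz with the matrix $\E[X_N(M')X_N(M')^\top\mid N]$ and its pseudoinverse. Averaging over $N$ then gives
\[
\E\langle X_N(M),\theta_M-\theta_N\rangle\le\sqrt{d\,\E\langle X_N(M'),\theta_M-\theta_N\rangle^2}\le\frac{dH^2}\gamma+\gamma\,\E\hel^2(M(a_{M'}),N(a_{M'})).
\]
Thus $D_\gamma\le dH^2/\gamma$, and Lemma \ref{lem:ref} gives $\dec_\gamma\le2dH^2/\gamma$. Theorem \ref{thm:main} with $\gamma=H\sqrt{T/\log(2dHT)}$ completes the proof.\qed

\section{Proof of Theorem \ref{thm:box}}\label{app:box}
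\subsection{Upper bound}
We show that every $\rho$-learnable problem satisfies
\begin{equation}\label{eq:box}
\dec_\gamma\lesssim\frac{\rho^2}\gamma\log\Big(e+\frac\gamma\rho\Big).
\end{equation}
Part (i) then follows from Theorem \ref{thm:main} with $\gamma=\rho\sqrt{T\log(eT)/m}$. The argument adapts the DEC lower bounds of \cite{fgh,chen}. Since $\dec_\gamma\le1$, we may assume that $\gamma\ge1536\rho$.

Fix a mixture $\bar M$, with mean reward $\bar f$, best action $\bar a$, and gaps $\bar\Delta(a)=\bar f(\bar a)-\bar f(a)$. For $M\in\cM$, write $h(a)=\hel(M(a),\bar M(a))$ and $x=\max_af_M(a)-\bar f(\bar a)$. Because rewards are observed,
\begin{equation}\label{eq:gap}
|\Delta_M(A,a)-x-\bar\Delta(a)|\le h(a).
\end{equation}

\textbf{One scale.} For $j\ge0$, run the unconstrained algorithm for horizon $4^j$ on observations drawn from $\bar M$. Let $\varsigma$ be the first round with $\sum_{t\le\varsigma}\bar\Delta(a_t)\ge3\rho2^j$, or $4^j$ if there is none. Let $\nu_j(a)$ be the expected number of plays of $a$ up to round $\varsigma$. The measure $\nu_j$ does not depend on $M$. It has mass at most $4^j$, and $\nu_j(\bar\Delta)\le4\rho2^j$. With $x_j=3\rho2^{-j}$, we claim that
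\begin{equation}\label{eq:scale}
x\ge x_j\quad\Longrightarrow\quad\nu_j(h^2)\ge1/64.
\end{equation}
If $x\ge x_j$, every action sequence satisfies $\sum_{t\le\varsigma}(x+\bar\Delta(a_t))\ge3\rho2^j$. Let $E$ be the event $\sum_{t\le\varsigma}h^2(a_t)\le1/16$. On $E$, Cauchy--Schwarz and \eqref{eq:gap} show that the gaps under $M$ sum to at least $2\rho2^j$. By Markov's inequality, $\PP_M(E)\le1/2$.

Let $\PP'$ be the law of the run in which $y_t\sim M(a_t)$ as long as $\sum_{s\le t}h^2(a_s)\le1/16$, and $y_t\sim\bar M(a_t)$ afterwards. Then $\PP'(E)=\PP_M(E)$. An observation of the first kind contributes a factor $1-h^2(a_t)/2$ to the Hellinger affinity between $\PP'$ and $\PP_{\bar M}$, and all other steps contribute $1$. The terms $h^2(a_t)$ of the first kind sum to at most $1/16$ on every path, so backward induction shows that the affinity is at least $1-1/32$. Thus $\mathrm{TV}(\PP',\PP_{\bar M})\le1/4$ and $\PP_{\bar M}(E^c)\ge1/4$. This proves \eqref{eq:scale}.

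\textbf{Mixing the scales.} Let $J\ge0$ be the largest integer with $1536\rho2^J\le\gamma$. The measure $\sum_{j\le J}(256x_j/\gamma)\nu_j$ has mass at most $1$. Put the remaining mass on $\bar a$ to obtain a distribution $p$. Then $p(\bar\Delta)\lesssim(J+1)\rho^2/\gamma$ and $x_J\lesssim\rho^2/\gamma$.

Since $x\le1<x_0$, either $x<x_J$, or $x_j\le x<2x_j$ for some $j\le J$. In the second case, \eqref{eq:scale} gives $x\le\frac\gamma2p(h^2)$. Also, $p(h)\le\frac\gamma2p(h^2)+\frac1{2\gamma}$. By \eqref{eq:gap},
\[
\E_{a\sim p}\big[\Delta_M(A,a)-\gamma h^2(a)\big]\le x_J+p(\bar\Delta)+\frac1{2\gamma},
\]
which proves \eqref{eq:box}.

\subsection{Lower bound}
It suffices to give one problem for each of the two terms.

First take the problem in Lemma \ref{lem:name}, and let every observation reveal the best action. Its unconstrained regret is at most $1$, and its regret over the channel is $\gtrsim T\wedge(m/B)$. Its first round costs at least $1/2$, so we may assume below that $T\ge4$.

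\textbf{The second problem.} Let $\kappa=\lceil C_1K/\rho^2\rceil$ for a large universal constant $C_1\ge2$. Since $\rho^2\le K$, we have $\rho^2/(2C_1)\le K/\kappa\le\rho^2/C_1$. If $C$ is large enough, then $K/\kappa\ge m\ge16$. Put
\[
n=\lceil4T\kappa/K\rceil,\qquad\Delta^2=\frac14\wedge\frac m{32n}.
\]
There are $K$ coins. In model $i$, coin $i$ has bias $\frac12+\Delta$ and the others are fair. An action is a $\kappa$-tuple of coins. The observation is one independent toss for each coordinate, and the reward is the first toss.

\textbf{It is $\rho$-learnable.} Use the last $\kappa-1$ coordinates to run $\texttt{Tour}([K],4^j,2)$ for $j=0,1,\dots$, and put the incumbent in the first coordinate. Tournament $j$ takes at least $4^jK/\kappa$ rounds. It has $O(m)$ levels, so it takes at most $O(4^jK/\kappa+m)=O(4^jK/\kappa)$ rounds. By Lemma \ref{lem:tour}, the regret during these rounds is $O(2^jK/\kappa)$. The regret up to any horizon $t$ is therefore
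\[
O\big(t\wedge(K/\kappa+\sqrt{tK/\kappa})\big)=O\big(\sqrt{tK/\kappa}\big),
\]
which is at most $\rho\sqrt t$ when $C_1$ is large.

\textbf{It is hard over the channel.} Apply Lemma \ref{lem:coin} with all coins fair under $\PP_0$ and $b=\sqrt K$. For large $K$, we have $2\delta e^{4n\Delta^2}\le2\sqrt2K^{-1/8}\le1/8$. There are $T\kappa$ tosses in total, so $\sum_i\PP_0(N_i>n)\le K/4$. Hence some $i\in S$ has $\PP_0(N_i\le n)\ge1/2$, and \eqref{eq:coin2} gives $\PP_i(N_i\le n)\ge1/4$. Since $n\le T/4+1\le T/2$, the regret in model $i$ is at least
\[
\Delta T/8\gtrsim T\wedge\sqrt{mTK/\kappa}\gtrsim T\wedge\rho\sqrt{mT}.
\]
This proves part (ii).\qed

\section{Proof of Theorem \ref{thm:mab}}\label{app:mab}
Put $\beta=K/(B\tau)\ge1$, $\lambda=\log(e\beta)$ and $n_*=\Psi/K$. Direct calculation gives
\begin{equation}\label{eq:psi}
\Psi=Kn_*=\tau\sqrt{\lambda/n_*},\qquad\Psi=KB^{-2/3}(\lambda/\beta^2)^{1/3}\le KB^{-2/3}.
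\end{equation}

\subsection{Upper bound}
The regret never exceeds $T$, so we may assume $T\ge K$. We may also assume $B\le1$, since the bound at $B=1$ is already $O(\sqrt{KT})$. Then $\tau\ge K$ and $n_*\ge1$, and a message of $s\ge1$ bits requires at most $2s/B$ rounds of waiting. In the analysis, we run the protocol to completion and then play the final winner $T$ more times. This can only increase the regret.

\textbf{Phase I.} Let $\ell$ be the least power of two with $\ell\ge K$. For $j\ge0$, let $n_j=\lceil4^{-j}n_*\rceil$. Let $g_j$ be the smaller of $\ell$ and the least power of two that is at least $2\beta^216^j$. Let $j_0$ be the least $j$ with $g_j=\ell$ or $4^j\ge n_*$. Run $\texttt{Tour}([K],n_j,g_j)$ for $j=j_0,j_0-1,\dots,0$, in this order.

For $j\le j_0$ we have $4^{-j}n_*\ge1/4$. So the tournament pulls cost $O(K\sum_{j\le j_0}n_j)=O(\Psi)$. By Lemma \ref{lem:tour} and \eqref{eq:psi}, the winner of tournament $j$ has expected gap
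\[
O\Big(\sqrt{(\log g_j)/n_j}\Big)=O\big(2^j\sqrt{j+1}\,\Psi/\tau\big).
\]
If $g_j<\ell$, tournament $j$ sends $O(K/\sqrt{g_j})=O(B\tau4^{-j})$ bits, and so waits $O(\tau4^{-j})$ rounds. The cost of waiting is as follows.
\begin{itemize}
\item For $j<j_0$, the incumbent is the winner of tournament $j+1$. The total cost is $O(\Psi\sum_j2^{-j}\sqrt{j+2})=O(\Psi)$.
\item For $j=j_0$ with $g_{j_0}=\ell$, the wait lasts $O((\log K)/B)$ rounds.
\item For $j=j_0$ with $g_{j_0}<\ell$, we have $4^{j_0}\ge n_*$, so the wait lasts $O(\tau/n_*)=O(\Psi)$ rounds.
\end{itemize}
Phase I thus costs $O(\Psi+(\log K)/B)$, and its last winner has expected gap $O(\Psi/\tau)$. If $\tau=T$, the server plays this arm from then on, and we are done.

\textbf{Phase II.} Now suppose $\tau=K/B<T$. Then $\lambda=1$ and $n_*=B^{-2/3}\le T/K$. Let $L_j=4^j\lceil n_*\rceil$, and let $J$ be the least $j\ge0$ with $L_j\ge T/K$. Then $L_J\le4T/K$. Start from $S_0=[K]$.

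In stage $j$, run $\texttt{Tour}(S_j,L_j,2)$, and call its winner $\omega_j$. If $j=J$, play $\omega_J$ from then on. Otherwise, pull each arm of $S_j$ another $L_j$ times, and let $\hat\theta_i$ be the means of these new samples. The agent then uses one bit per arm to send
\[
S_{j+1}=\{i\in S_j:\hat\theta_i\ge\hat\theta_{\omega_j}-\vartheta_j\},\qquad\vartheta_j=2\sqrt{\frac{\log(T/(KL_j))}{L_j}}\lesssim\sqrt{\frac{J-j}{L_j}}.
\]

Let $\Phi_j=\min_{i\in S_j}\Delta_i$. Condition on the history up to the choice of $\omega_j$, and put $z=\Delta_{\omega_j}-\Phi_j$. A best arm of $S_j$ is removed with probability at most
\[
e^{-L_j(z+\vartheta_j)^2/4}\le e^{-L_jz^2/4}\,KL_j/T.
\]
If it is removed, then $\Phi_{j+1}\le\Phi_j+z$, because $\omega_j$ survives. Since $ze^{-L_jz^2/4}\le L_j^{-1/2}$, we get $\E[\Phi_{j+1}-\Phi_j]\le K\sqrt{L_j}/T$. Summing gives $\E\Phi_j\le K\sqrt{L_j}/T\le4L_j^{-1/2}$. Together with Lemma \ref{lem:tour}, this yields
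\begin{equation}\label{eq:win}
\E\Delta_{\omega_j}\lesssim L_j^{-1/2}\qquad(0\le j\le J).
\end{equation}
Every $i\in S_{j+1}$ satisfies $\Delta_i\le\Delta_{\omega_j}+\vartheta_j+|\hat\theta_i-\theta_i|+|\hat\theta_{\omega_j}-\theta_{\omega_j}|$. Hence
\[
\E\sum_{i\in S_{j+1}}\Delta_i\lesssim K\sqrt{(J-j)/L_j}.
\]

We can now add up the costs of Phase II.
\begin{itemize}
\item The pulls in stage $0$ cost $O(KL_0)=O(\Psi)$.
\item By Lemma \ref{lem:tour}, the pulls in stage $j+1$ cost $O(K\sqrt{(J-j)L_j})$. These costs sum to $O(K\sqrt{L_J})=O(\sqrt{KT})$.
\item Stage $j$ sends $O(K)$ bits, so it waits $O(\tau)$ rounds on every path. By Phase I and \eqref{eq:win}, its at most two incumbents have expected gap $O(L_j^{-1/2})$. All waiting therefore costs $O(\tau/\sqrt{n_*})=O(\Psi)$.
\item The final $T$ plays cost $O(T/\sqrt{L_J})=O(\sqrt{KT})$.
\end{itemize}
This proves the upper bound.

\subsection{Lower bound}
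Even without a channel, the minimax regret of $K$-armed Bernoulli bandits is $\gtrsim T\wedge\sqrt{KT}$ \cite[proof of Theorem 5.1]{acfs}. Lemma \ref{lem:name} gives $R^*\gtrsim T\wedge((\log K)/B)$. It remains to show that $R^*\gtrsim T\wedge\Psi$.

In two cases this follows from the bounds just stated. If $K<12000$, then \eqref{eq:psi} gives $\Psi\lesssim1+1/B$. If $\tau\le K$, then either $T\le K$, so that $T\le\sqrt{KT}$, or else $B\ge1$ and $\Psi\le K\le\sqrt{KT}$.

So assume $\tau>K\ge12000$, and define
\[
t_0=\lfloor\tau/1500\rfloor,\qquad\lambda'=\lambda\wedge\frac\tau K,\qquad n=\big\lceil(\tau/K)^{2/3}(\lambda')^{1/3}\big\rceil,\qquad\Delta^2=\frac{\lambda'}{8n}.
\]
Then $1\le\lambda'\le n\le2\tau/K\le t_0/2$ and $\Delta\le1/2$. Both $Kn$ and $\Delta t_0$ are $\gtrsim(K\tau^2\lambda')^{1/3}$. This quantity equals $T\wedge\Psi$ if $\tau=T$. If $\tau<T$, then $\lambda'=\lambda=1$ and it equals $\Psi$.

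Under $\PP_0$, let the means be independent and uniform on $\{0,\frac12\}$, with Bernoulli rewards. Apply Lemma \ref{lem:coin} to the first $t_0$ rounds, with $b=Bt_0\le K/(1500\beta)$. Since $e^{4n\Delta^2}\le\sqrt{e\beta}$, we have
\[
\delta\le\delta e^{4n\Delta^2}\le\sqrt{e/750}<1/16.
\]

\emph{Case 1: some $i\in S$ has $\PP_0(N_i\le n)\ge1/2$.} By \eqref{eq:coin2}, $\PP_i(N_i\le n)\ge1/4$. Under $\PP_i$, every other arm has gap at least $\Delta$. The expected regret is therefore at least $\Delta(t_0-n)/4\ge\Delta t_0/8$.

\emph{Case 2: every $i\in S$ has $\PP_0(N_i>n)>1/2$.} By \eqref{eq:coin1}, $\PP_0(\theta_i=0,\,N_i>n)\ge3/16$. All the means are zero with probability $2^{-K}\le1/16$. So, with probability at least $1/8$, arm $i$ has gap $1/2$ and is pulled more than $n$ times. Summing over $S$, the expected regret under $\PP_0$ is at least $3Kn/64$.

In both cases, the regret averaged over a prior on instances is $\gtrsim T\wedge\Psi$. This completes the proof.\qed
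\end{document}
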